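# Sharp collinearity thresholds for recovering structure–connectome subnetworks from marginal association matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Network-based vector-on-matrix regression (Lu et al., 2023) defines its target by a joint regression of each functional connection on all structural predictors, but estimates it from a matrix of marginal $p$-values. We determine how much collinearity any method based on this matrix can tolerate. We consider fixed dimensions, a growing sample, generic nonzero coefficients, and patterns in which each active predictor set is shared by more connections than it has members. Let $\nu$ bound the variance inflation factors of the predictors. Exact recovery can be guaranteed if and only if $\nu<4$. A list of proportional size containing a fixed fraction of the active predictors, with constants independent of the dimensions, can be guaranteed if and only if $\nu<5$. The positive results use only two-sided $p$-values, while the lower bounds allow signed statistics and hold for Gaussian data. The existing density criterion can fail for every $\nu>1$, and a maximum-volume criterion reaches the threshold 4. For one subnetwork, signed statistics and bounded condition number, a semidefinite program of polynomial size reaches it as well.

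## 1 Introduction

Multimodal neuroimaging studies ask which structural imaging (SI) measures influence which parts of the functional connectome (FC). The number of SI–FC pairs is very large, so it is common to fit one small regression per pair and keep only the resulting matrix of test statistics. The multi-level network association method (MOAT) of Lu et al. (2023) searches this matrix for a dense block formed by a set of predictors and a clique of brain regions.

Theorem 1 of that paper states that the optimizer of its density criterion recovers the nonzero coefficients as the sample size grows. These coefficients belong to a model containing all predictors, whereas each entry of the matrix is computed from one predictor. When predictors are correlated, the joint and marginal associations differ. This raises the question of how far the consistency theorem could be extended by the best possible use of the matrix.

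Earlier results fall into two groups. The first studies rules that rank marginal associations (Fan and Lv, 2008; Kolar and Liu, 2012). Genovese et al. (2009) give the faithfulness condition under which the ranking is correct. Their uniform guarantee for $s$ active predictors assumes correlations of order $1/s$ and coefficients of comparable size. Kazemitabar et al. (2019) characterize uniform success in terms of the correlations and the spread of the coefficients. These results do not limit other uses of the same statistics. The second group combines many responses through group penalties (Obozinski et al., 2011) or through their span (Davies and Eldar, 2012). These methods need the design matrix, which the marginal statistics do not supply.

We show that the answer is governed by the variance inflation factor (VIF), a familiar diagnostic whose customary cutoffs are rules of thumb (O'Brien, 2007). Under the genericity and replication conditions of Section 2.1, there are three regimes.

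| Bound $\nu$ on the VIFs | Exact recovery | Screening with dimension-free constants |
|---|---|---|
| $1\le\nu<4$ | possible | possible |
| $4\le\nu<5$ | impossible | possible |
| $\nu\ge5$ | impossible | impossible |

The article makes three contributions. First, we construct models with different supports and identical marginal correlations, which give the lower bounds at 4 and 5. Second, we give matching procedures. They use the connectome-valued outcome in an essential way, and they need no bound on the sparsity or on the spread of the coefficients. Third, for a single subnetwork with signed statistics and bounded condition number, we give a finite-sample guarantee for a semidefinite program. We know of no earlier result identifying either threshold.

Section 2 presents the model, the procedures and the main results. Section 3 contains the examples, and Section 4 discusses their scope. The remaining proofs are in the appendices.

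## 2 Our method and its limits

### 2.1 Data structure and problem set up

We observe $D$ independent and identically distributed subjects. Each provides SI measures $x\in\mathbb R^m$ and FC measures $y_e$, indexed by the $N=\binom n2$ pairs $e$ of $n$ regions. We assume that

$$y_e=\beta_e^\top x+\epsilon_e,\qquad \mathbb E(\epsilon_e\mid x)=0. \tag{1}$$

All $x_k$ and $y_e$ have mean zero, variance one and finite fourth moments. The errors may be dependent across connections.

Let $\Sigma=\operatorname{Cov}(x)$ be nonsingular and put $\Omega=\Sigma^{-1}$. The VIF of predictor $k$ is $\Omega_{kk}=1/(1-R_k^2)$, where $R_k^2$ comes from regressing $x_k$ on the other predictors. For $\nu\ge1$, let $\mathcal V_\nu$ be the set of correlation matrices whose VIFs are all at most $\nu$.

The $m\times N$ matrix $M$ of marginal correlations has columns $M_e=\Sigma\beta_e$. Its sample version satisfies $\hat M-M=O_P(D^{-1/2})$. The inference matrix $A$ has entries $-\log p$ from the two-sided simple regression tests. Each entry is a strictly increasing function of $|\hat M_{ke}|$, so observing $A$ is equivalent to observing $|\hat M|$. We omit confounders. The positive results apply equally to partial correlations, with $\Sigma$ computed from the adjusted predictors.

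The target is the pattern of supports $S_e=\{k:\beta_{e,k}\ne0\}$. We call a pattern **replicated** if each nonempty $S_e$ is the support of at least $|S_e|+1$ connections. A single complete subnetwork $S_1\times F_1$ is replicated when $|F_1|>|S_1|$. For comparison, the subnetwork reported by Lu et al. has 23 predictors and 1,316 connections. Several overlapping subnetworks are allowed if each resulting support meets the count. Some condition of this kind is needed, since a single sufficiently small column $M_e$ is always explained by uncorrelated predictors with $\beta_e=M_e$.

A procedure maps $\hat M$ to sets $\hat S_e$. We consider two goals:

- **Exact recovery:** $\hat S_e=S_e$ for all $e$.
- **$(K,\varepsilon)$-screening:** $|\hat S_e|\le K|S_e|$ and $|\hat S_e\cap S_e|\ge\varepsilon|S_e|$ for all $e$.

A procedure **attains a goal at level $\nu$** if the following holds for every $\Sigma\in\mathcal V_\nu$ and every replicated pattern. Outside a Lebesgue-null set of values of the nonzero coefficients, the goal is met with probability tending to one under every distribution satisfying (1). As in Theorem 1 of Lu et al., $D\to\infty$ with $m$ and $n$ fixed.

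We write $\mathbb R^S$ for the vectors supported on $S$, and $P(L)$ for the orthogonal projection onto $L$. The matrix $G_T$ consists of the rows of $G$ indexed by $T$, and $\Sigma_{SS}^{-1}$ is the inverse of the submatrix $\Sigma_{SS}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A *sign matrix* is diagonal with entries $\pm1$.

### 2.2 Subspace representation

All connections with support $S_e$ have their marginal correlations in the subspace $L_e=\Sigma\mathbb R^{S_e}$. For generic coefficients they span it. The problem is therefore to determine a support from this subspace without knowing $\Sigma$.

We call $S$ **$\nu$-admissible** for a subspace $L$ if $L=\Sigma\mathbb R^S$ for some $\Sigma\in\mathcal V_\nu$, and we call $\Sigma$ a *witness*. For a sign matrix $J$, the subspaces $L$ and $JL$ have the same admissible sets, because $J\Sigma J\in\mathcal V_\nu$.

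The following algorithm estimates $L_e$ up to signs and then selects a support. Its first step adapts the sparsest self-representation used in subspace clustering (Elhamifar and Vidal, 2013). Its second step is the maximum-volume rule from matrix approximation (Goreinov and Tyrtyshnikov, 2001).

> **Algorithm 1 (Maximum-volume subnetwork extraction).**
> **Input:** the columns $\hat w_e=|\hat M_e|$ and the tolerance $\delta=D^{-1/4}$. For each connection $e$:
>
> 1. If $\|\hat w_e\|\le\delta$, return $\hat L_e=\{0\}$ and $\hat S_e=\emptyset$. Otherwise consider all matrices $\hat G=(J_1\hat w_{e_1},\dots,J_r\hat w_{e_r})$ with $r\le m$, distinct connections $e_i\ne e$, and sign matrices $J_i$. Accept $\hat G$ if its smallest singular value exceeds $\delta$ and its column space is within distance $\delta$ of $\hat w_e$. Choose an accepted matrix with the smallest $r$, and let $\hat L_e$ be its column space. If none is accepted, return $\{0\}$ and $\emptyset$.
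> 2. Let $\hat S_e$ maximize $|\det\hat G_T|$ over sets $T$ of size $r$.

**Lemma 1.** *For every nonsingular $\Sigma$, every replicated pattern and almost all coefficients, there are nonrandom sign matrices $J_e$ such that $\|P(\hat L_e)-P(J_eL_e)\|=O_P(D^{-1/2})$ for all $e$.*

### 2.3 Exact subnetwork estimation

The next lemma explains why volume identifies the active predictors.

**Lemma 2.** *Let $S$ be $\nu$-admissible for $L$ with witness $\Sigma$, and put $C=\Sigma_{S^cS}\Sigma_{SS}^{-1}$. There are matrices $\Phi,\Psi$ with*

$$2C=\Phi\Psi^\top,\qquad \Phi\Phi^\top=\Sigma_{S^cS^c},\qquad \Psi\Psi^\top=\Omega_{SS}. \tag{2}$$

*If the columns of $G$ form a basis of $L$, then $\det G_S\neq0$, and every $S'$ with $|S'|=|S|$ satisfies*

$$|\det G_{S'}|\le\Big(\frac{\sqrt\nu}{2}\Big)^{|S'\setminus S|}\,|\det G_S|. \tag{3}$$

When $\nu<4$, each wrongly selected predictor costs a fixed factor in volume, however large its marginal associations are.

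**Theorem 1 (Threshold for exact recovery).**

*(a) If $\nu<4$, Algorithm 1 attains exact recovery at level $\nu$ for all $m$ and $n$.*

*(b) If $\nu\ge4$ and $m,n\ge3$, no procedure attains exact recovery at level $\nu$. This remains true for Gaussian data with independent errors and a single predictor–clique subnetwork.*

Lemmas 1 and 2 and part (a) are proved in Appendix A, and part (b) in Appendix B. Part (a) covers any number of equicorrelated predictors with correlation in $[0,3/4]$. By the Kantorovich inequality $\Omega_{kk}\le(\kappa+1)^2/(4\kappa)$, it also covers every correlation matrix with condition number $\kappa<7+4\sqrt3\approx13.9$.

### 2.4 Screening beyond exact recovery

For $\nu\ge4$, one subspace may have several admissible supports. As long as $\nu<5$, however, only a bounded number of them can be nearly disjoint.

**Lemma 3.** *Let $q\ge1$ and $0\le\varepsilon<1$. Suppose that $S_0,\dots,S_q$ are $\nu$-admissible for a subspace of dimension $s\ge1$, and that their union has at least $s+(1-\varepsilon)qs$ elements. Then*

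$$5-\nu\le\frac2q+4\nu\varepsilon .$$

In particular, $q+1$ disjoint admissible supports require $\nu\ge5-2/q$. Section 3.3 constructs them for every $\nu>5-1/q$. The largest possible number of disjoint explanations is thus of order $1/(5-\nu)$.

**Theorem 2 (Threshold for screening).**

*(a) If $\nu<5$, a procedure using only $A$, $D$ and $\nu$ attains $(K,\varepsilon)$-screening at level $\nu$ for all $m$ and $n$, with*

$$K=\Big\lceil\frac4{5-\nu}\Big\rceil,\qquad\varepsilon=\frac{5-\nu}{40}.$$

*(b) If $q\ge1$ is an integer and $\nu>5-1/q$, there are $m$ and $n$ for which $(K,\varepsilon)$-screening at level $\nu$ requires $K\ge(q+1)\varepsilon$. This remains true for Gaussian data with independent errors and a single predictor–clique subnetwork. Hence for $\nu\ge5$ no constants $K<\infty$ and $\varepsilon>0$ work in all dimensions.*

Lemma 3 and part (a) are proved in Appendix A, and part (b) in Appendix B.

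### 2.5 Inference between competing subnetworks

Equal population correlations do not by themselves give a lower bound, because the fluctuations of $\hat M$ also carry information about $\Sigma$. We now control this information.

Let $S_0,\dots,S_q$ be admissible for $L$, with witnesses $\Sigma_0,\dots,\Sigma_q$. Let $F_1$ be the edge set of a clique, with $|F_1|>\dim L$. Choose $M$ with $M_e\in L$ for $e\in F_1$ and $M_e=0$ otherwise. For sufficiently small $M$, define model $j$ by

$$x\sim N(0,\Sigma_j),\qquad y_e=M_e^\top\Sigma_j^{-1}x+\big(1-M_e^\top\Sigma_j^{-1}M_e\big)^{1/2}\sigma_j(x)\,\zeta_e. \tag{4}$$

Here the $\zeta_e$ are standard normal and independent of each other and of $x$. In the *Gaussian family*, $\sigma_j=1$. In the *heteroscedastic family*, $\sigma_j^2$ is the uniform density on $[-\sqrt3,\sqrt3]^m$ divided by the $N(0,\Sigma_j)$ density. In both cases $\sigma_j$ is bounded and $\mathbb E\sigma_j^2(x)=1$. Model $j$ therefore satisfies (1), has marginal correlation matrix $M$, and has coefficients supported in $S_j\times F_1$.

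**Lemma 4.** *(a) In either family, if a sequence of events determined by $\hat M$ has probability tending to one in one model, the same is true in every model.*

*(b) In the heteroscedastic family, the $p$-values of connections outside $F_1$ are asymptotically independent and uniform. For each $\eta>0$ and all sufficiently small $M$, the total variation distance between the laws of $\hat M$ in any two models is at most $\eta+o(1)$.*

The proof is in Appendix B. Part (b) makes the lower bounds quantitative. If the supports are disjoint and of size $s$, a list of at most $Ks$ predictors captures, in some model, an expected fraction of at most $K/(q+1)+\eta+o(1)$ of the support. In the example of Section 3.3, a uniformly random list achieves $K/(q+1)$.

### 2.6 Computation and finite samples

Algorithm 1 uses exhaustive search. With signed statistics and bounded condition number, a convex program suffices throughout the range $\nu<4$.

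**Theorem 3 (Semidefinite recovery).** *Suppose that every nonempty support equals one set $S$ of size $s$, and that $M$ has rank $s$ and smallest nonzero singular value $\sigma$. Let $\Sigma\in\mathcal V_\nu$, with $\nu<4$, have condition number at most $\kappa$. Let $\tilde M$ satisfy*

$$\|\tilde M-M\|\le\frac{(4-\nu)\,\sigma}{32\kappa}. \tag{5}$$

*From $\tilde M,s,\nu,\kappa$ one can construct a feasible semidefinite program of size $m^{O(\kappa\log(32/(4-\nu)))}$ in which $m$ designated variables equal the indicator of $S$ at every feasible point.*

The proof, in Appendix C, follows the sum-of-squares approach of turning a uniqueness proof into a relaxation (Barak and Steurer, 2014).

For Gaussian data, standard concentration gives $\max|\hat M_{ke}-M_{ke}|\le\xi=c\sqrt{\log(mN/\alpha)/D}$ with probability at least $1-\alpha$, for $\alpha\le1/2$ and an absolute constant $c$. Let $\tilde M$ be obtained by setting the entries of magnitude at most $\xi$ to zero. On this event $\|\tilde M-M\|\le2\xi\sqrt{m|F_1|}$, where $F_1$ is the set of active connections. With $b^2=\sigma^2/|F_1|$, condition (5) then holds once $D$ exceeds a constant multiple of $\kappa^2m\log(mN/\alpha)/\{(4-\nu)^2b^2\}$.

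## 3 Examples

### 3.1 The density criterion can fail for every $\nu>1$

This example is a failure of faithfulness in the sense of Genovese et al. (2009). Let $x_1,\dots,x_s$ be uncorrelated, with $s>4$, and let $x_0$ have correlation $2/s$ with each of them. The largest VIF is $(1-4/s)^{-1}$, which tends to one as $s$ grows.

Let $x_1,\dots,x_s$ act on a clique with more than $s$ edges, with arbitrary coefficients in $(b,2b)$ for a small $b>0$. On every edge of the clique,

$$M_{0e}=\frac2s\sum_{k=1}^s\beta_{e,k}>2b>M_{ke}>0\qquad(1\le k\le s).$$

The objective (5) of Lu et al. depends on the selected predictors only through their number and the sum of their entries of $A$. With probability tending to one, it increases when an active predictor is exchanged for the inactive $x_0$. The true subnetwork is therefore not its maximizer, on an open set of coefficients. Their consistency statement thus needs a further assumption when it is read as a statement about the joint model. Algorithm 1 is consistent here for $s\ge6$ and almost all coefficients.

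### 3.2 Two explanations at $\nu=4$

Put $a=1/\sqrt2$ and

$$\Sigma_0=\begin{pmatrix}1&1/2&-a\\1/2&1&0\\-a&0&1\end{pmatrix},\qquad
\Sigma_1=\begin{pmatrix}1&1/2&0\\1/2&1&a\\0&a&1\end{pmatrix}.$$

Both matrices are positive definite with determinant $1/4$. Their VIFs are $(4,2,3)$ and $(2,4,3)$. For all real $u,w$,

$$\Sigma_0\,(u,\ 0,\ w)^\top=\Sigma_1\,(0,\ 2u-2aw,\ 2w-3au)^\top .$$

Hence $\{1,3\}$ and $\{2,3\}$ are both 4-admissible for the same plane. Appending independent predictors extends the example to every $m\ge3$.

### 3.3 Many disjoint explanations below $\nu=5$

Fix $q\ge1$ and $\nu>5-1/q$. We construct $q+1$ disjoint $\nu$-admissible supports for one subspace.

Let $s>q$ be a large power of two. Let $h_0,\dots,h_{s-1}$ be an orthonormal basis of $\mathbb R^s$ with all entries $\pm s^{-1/2}$. Index the predictors by $\{0,\dots,q\}\times\{1,\dots,s\}$, and let $S_j$ consist of those with first index $j$. Put $g=s^{1/4}$. For $a\le q$, let $v_a\in\mathbb R^{q+1}$ have entry $g$ in position $a$ and ones elsewhere. For $a>q$, let $v_a=\mathbf 1$. Define

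$$L=\operatorname{span}\{v_a\otimes h_a:0\le a<s\}.$$

Fix $j$. Let $R$ be the $(q+1)\times(q+1)$ matrix whose row and column $j$ vanish and whose remaining block is $R_0=I_q+(2-1/q)\mathbf 1\mathbf 1^\top$. The diagonal entries of $R_0$ equal $\rho=3-1/q$. Set $\tau_a=2$ for $a\ne j$ and $\tau_j=2+s\rho/(g^2-1)$, and define

$$\Gamma=\sum_{a=0}^{s-1}\Gamma_a\otimes h_ah_a^\top,\qquad \Gamma_a=\tau_av_av_a^\top+R .$$

Each $\Gamma_a$ is positive definite, and its column $j$ is a nonzero multiple of $v_a$. Thus $\Gamma\succ0$ and $\Gamma\mathbb R^{S_j}=L$.

Since all entries of $h_a$ have the same magnitude, the diagonal of $\Gamma$ is obtained by averaging the diagonals of the $\Gamma_a$. On $S_i$ it equals

$$\frac{2(s-1+g^2)}s+\frac{\rho\,v_j(i)^2}{g^2-1}+R_{ii}
=\frac{2(s-1+g^2)}s+\frac{\rho g^2}{g^2-1}=:d,$$

both for $i=j$ and for $i\ne j$. Hence $\Sigma_j=\Gamma/d$ is a correlation matrix, and $d\to5-1/q$ as $s\to\infty$.

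The diagonal of $\Gamma^{-1}$ is likewise the average of the diagonals of the $\Gamma_a^{-1}$. By block inversion, the block of $\Gamma_a^{-1}$ away from $j$ is $R_0^{-1}\preceq I$, and

$$(\Gamma_a^{-1})_{jj}=\frac{\tau_a^{-1}+\bar v_a^\top R_0^{-1}\bar v_a}{v_a(j)^2},$$

where $\bar v_a$ omits coordinate $j$. For $a>q$ this equals $\frac12+\frac12=1$, because $R_0\mathbf 1=2q\mathbf 1$. For $a\le q$ it is at most $q+g^2$. All VIFs of $\Sigma_j$ are therefore at most

$$d\Big\{1+\frac{(q+1)(q+\sqrt s)}s\Big\}\longrightarrow5-\frac1q .$$

For large $s$, every $S_j$ is $\nu$-admissible for $L$. Taking $q=1$ shows that for every $\nu>4$, two explanations can have no predictor in common.

## 4 Discussion

For replicated patterns with generic coefficients, the consistency claim for MOAT can be secured for VIFs below 4 by changing the selection criterion. No change that keeps the marginal inference matrix can secure it at 4. A weaker screening guarantee survives up to 5. These thresholds measure the cost of reducing the data to marginal statistics: with the individual data, a joint regression is consistent for every nonsingular $\Sigma$.

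The results have several limitations. Theorems 1 and 2 are pointwise in the coefficients, and genericity excludes cases such as identical effects on all connections. The lower bounds are worst-case statements and do not evaluate the UK Biobank findings. The Gaussian lower bound also keeps $n$ fixed. With homoscedastic errors, the null columns of $\hat M$ are informative about $\Sigma$, an idea used for genetic summary statistics by Cichonska et al. (2016). Lemma 4(b) shows that this source of information can disappear under heteroscedasticity.

Two questions remain open. We have not determined the largest recoverable fraction for $4\le\nu<5$. We also do not know whether the dependence on $\kappa$ can be removed from the exponent in Theorem 3.

## Appendix A. Proofs of the positive results

### A.1 Proof of Lemma 1

We first show that for almost all coefficients the following holds. For every $e$, every sign matrix $J$, and every subspace $W$ spanned by sign changes of some of the other columns of $M$,

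$$JM_e\in W\quad\Longrightarrow\quad JL_e\subseteq W. \tag{6}$$

There are finitely many choices of columns and signs. Fix one, and fix all coefficients except $\beta_e$, so that $W$ is fixed. The map $\beta_e\mapsto J\Sigma\beta_e$ is an isomorphism from $\mathbb R^{S_e}$ onto $JL_e$. If $JL_e\not\subseteq W$, the values of $\beta_e$ that violate (6) form a proper subspace. Fubini's theorem proves the claim. We also discard the null set on which some $|S_e|$ columns with common support $S_e$ are linearly dependent.

Choose $J_e$ with $J_eM_e=w_e:=|M_e|$. Then $\hat w_e-w_e=O_P(D^{-1/2})$. With probability tending to one, the first test in Step 1 therefore identifies exactly the connections with $S_e=\emptyset$.

Suppose that $s=|S_e|\ge1$. Each of the finitely many candidates $\hat G$ has a population version $G$. With probability tending to one, $\hat G$ is accepted exactly when $G$ has full column rank and $w_e$ lies in its column space. By (6), such a column space contains $J_eL_e$. Hence $r\ge s$, and if $r=s$ the column space equals $J_eL_e$.

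By replication, there are $s$ other connections $e_i$ with support $S_e$. The sign matrices $J_eJ_{e_i}$ turn their vectors $w_{e_i}$ into a basis of $J_eL_e$. Thus the smallest accepted $r$ is $s$. The projection onto the column space is locally Lipschitz at a matrix of full column rank, which gives the stated rate. ∎

### A.2 Proof of Lemma 2

Let $R=\Sigma_{S^cS^c}-C\Sigma_{SS}C^\top\succ0$. Block inversion gives $\Omega_{SS}=\Sigma_{SS}^{-1}+C^\top R^{-1}C$. The matrices

$$\Phi=\big(C\Sigma_{SS}^{1/2},\ R^{1/2}\big),\qquad \Psi=\big(\Sigma_{SS}^{-1/2},\ C^\top R^{-1/2}\big) \tag{7}$$

therefore satisfy (2). The rows of $\Phi$ have norm one, and those of $\Psi$ have norm at most $\sqrt\nu$.

Put $\Pi=\Sigma_{\cdot S}\Sigma_{SS}^{-1}$, so that $\Pi_S=I$ and $\Pi_{S^c}=C$. Its columns form a basis of $L$. Hence $G=\Pi G_S$ and $G_S$ is invertible. Let $T=S'\setminus S$ and $U=S\setminus S'$ have size $t\ge1$. Expanding along the rows in $S\cap S'$ gives $|\det G_{S'}|=|\det C_{TU}|\,|\det G_S|$.

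We finish with the usual determinant bound for a factorization (see Matoušek et al., 2020). The arithmetic–geometric mean inequality for singular values gives

$$|\det C_{TU}|^{1/t}\le\frac{\|C_{TU}\|_*}{t}\le\frac{\|\Phi_T\|_F\|\Psi_U\|_F}{2t}\le\frac{\sqrt\nu}2 .\qquad∎$$

### A.3 Proof of Theorem 1(a)

For a basis matrix $G$ of $L$, we have $\det P(L)_{TT}=(\det G_T)^2/\det(G^\top G)$. This quantity is continuous in $P(L)$ and is unchanged when $L$ is replaced by $JL$. For $L=L_e$, inequality (3) shows that $T=S_e$ is its unique maximizer. By Lemma 1, with probability tending to one $\hat L_e$ has the same dimension and the same unique maximizer. There are finitely many connections. ∎

### A.4 Proof of Lemma 3

Let $G$ be a basis matrix of the subspace. Relabel the sets so that $S=S_0$ has the smallest value of $|\det G_{S_i}|$. Take a witness $\Sigma$ for $S$, and define $C,\Pi,\Phi,\Psi$ as in A.2. Then $|\det\Pi_{S_i}|\ge1$ for every $i$.

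Stack $\Pi_{S_1},\dots,\Pi_{S_q}$ into a $qs\times s$ matrix $Q$. Minkowski's determinant inequality gives

$$\det(Q^\top Q)^{1/s}\ge\sum_{i=1}^q|\det\Pi_{S_i}|^{2/s}\ge q,
\qquad\text{and hence}\qquad\|Q\|_*\ge s\sqrt q. \tag{8}$$

Let $T=(S_1\cup\dots\cup S_q)\setminus S$ and $t=|T|$, so that $(1-\varepsilon)qs\le t\le qs$. The matrix $Q$ consists of the rows of $C_T$ and at most $\varepsilon qs$ further rows of $\Pi$.

Let $P$ be the orthogonal projection of $\mathbb R^T$ onto the column space of $C_T$, and let $r\le s$ be its rank. Then $2C_T=(P\Phi_T)\Psi^\top$. Each further row can be written as $2\Pi_k=\phi\Psi^\top$ with $\|\phi\|\le2$. Indeed, $\phi$ is row $k$ of $\Phi$ if $k\notin S$, and row $k$ of $(2\Sigma_{SS}^{1/2},0)$ if $k\in S$. Since $\|\Psi\|_F^2\le\nu s$, it follows that

$$4\|Q\|_*^2\le\nu s\,\big\{\operatorname{tr}(P\Sigma_{TT})+4\varepsilon qs\big\}. \tag{9}$$

We now use the VIFs of the predictors in $T$. By Cauchy–Schwarz and $\Sigma_{TT}^{-1}\preceq\Omega_{TT}$,

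$$(t-r)^2\le\operatorname{tr}\big((I-P)\Sigma_{TT}\big)\operatorname{tr}\big(\Sigma_{TT}^{-1}\big)\le\big\{t-\operatorname{tr}(P\Sigma_{TT})\big\}\,\nu t .$$

Because $(t-r)^2\ge t(t-2s)$, this gives

$$\nu\operatorname{tr}(P\Sigma_{TT})\le(\nu-1)t+2s\le(\nu-1)qs+2s.$$

Substitute this bound and (8) into (9), and divide by $qs^2$. The result is $4\le\nu-1+2/q+4\nu\varepsilon$. ∎

### A.5 Proof of Theorem 2(a)

Run Step 1 of Algorithm 1, and let $s=\dim\hat L_e$. If $s=0$, return the empty set. Otherwise call a set $T$ of size $s$ *plausible* if $\|P(\hat L_e)-P(\Sigma'\mathbb R^T)\|\le D^{-1/4}$ for some $\Sigma'\in\mathcal V_\nu$. Start with an empty list. While some plausible set has fewer than $\varepsilon s$ elements in the list, add that set to the list.

Matrices in $\mathcal V_\nu$ have eigenvalues in $[1/(m\nu),m]$, so $\mathcal V_\nu$ is compact. If $T$ is not admissible for $L_e$, the projections $P(\Sigma'\mathbb R^T)$ therefore stay a positive distance from $P(J_eL_e)$. If $T$ is admissible, one of them equals $P(J_eL_e)$. By Lemma 1, with probability tending to one the plausible sets are exactly the admissible sets for $L_e$.

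On this event, suppose that $K+1$ sets are added. Their union has at least $s+(1-\varepsilon)Ks$ elements. Lemma 3 then gives

$$5-\nu\le\frac2K+4\nu\varepsilon\le(5-\nu)\Big(\frac12+\frac\nu{10}\Big)<5-\nu,$$

a contradiction. The final list thus has at most $Ks$ elements. Since $S_e$ is admissible, the stopping rule ensures that at least $\varepsilon s$ of its elements are in the list. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Lemma 4

We use Prohorov's theorem in the form given by Bally and Caramellino (2016, Theorem 2.2). For independent and identically distributed random vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some partial sum has a nonzero absolutely continuous component.

Let $W$ list the monomials of degrees one and two in the $\ell=m+N$ coordinates of $(x,y)$. In either family, the law of $(x,y)$ has a nonzero absolutely continuous component. A nonconstant polynomial cannot be constant on a set of positive measure, so $\operatorname{Cov}(W)$ is nonsingular.

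The map $(\xi_0,\dots,\xi_\ell)\mapsto\sum_iW(\xi_i)$ has surjective differential whenever the points $\xi_i$ are affinely independent. Indeed, a covector annihilating the image of the differential defines a polynomial of degree at most two, with no constant term, whose gradient vanishes at every $\xi_i$. This gradient is affine, so the polynomial is zero. A sum of $\ell+1$ copies of $W$ therefore has a nonzero absolutely continuous component. With $\mu=\mathbb EW$ and $\bar W$ the sample mean, $\sqrt D(\bar W-\mu)$ converges in total variation to a nonsingular Gaussian law.

Let $H$ replace the cross-moment coordinates $\overline{x_ky_e}$ of $\bar W$ by the correlations $\hat M_{ke}$, leaving the other coordinates unchanged. It is a diffeomorphism near $\mu$. The maps

$$u\longmapsto\sqrt D\,\{H(\mu+u/\sqrt D)-H(\mu)\}$$

converge in $C^1$ on compact sets to an invertible linear map. By a change of variables and Scheffé's lemma, their images of the Gaussian law converge in total variation. Taking a marginal shows that, in model $j$,

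$$\sqrt D(\hat M-M)\longrightarrow N(0,\Lambda_j)\quad\text{in total variation},\qquad\Lambda_j\succ0 .$$

The centering $M$ is the same in all models, and nonsingular Gaussian laws are mutually absolutely continuous. This proves (a).

By the delta method, $\Lambda_j$ is the covariance matrix of the variables $x_ky_e-\frac12M_{ke}(x_k^2+y_e^2)$. It is continuous in $M$. In the heteroscedastic family, $\mathbb E\{\sigma_j^2(x)xx^\top\}=I$, because the uniform law on the cube has identity covariance. The block of $\Lambda_j$ belonging to connections with $M_e=0$ is therefore the identity. This gives the claim about the $p$-values. It also shows that $\Lambda_j\to I$ for every $j$ as $M\to0$, which completes (b). ∎

### B.2 Proofs of Theorems 1(b) and 2(b)

Use the Gaussian family (4). For each $j$, the map $M\mapsto\Sigma_j^{-1}M$ is a linear isomorphism from $L^{F_1}$ onto $\mathbb R^{S_j\times F_1}$. Given a procedure that attains the goal, we can therefore choose a small $M$ such that, for every $j$, the coefficients have full support $S_j\times F_1$ and avoid the exceptional null set. Each of these patterns is replicated. By Lemma 4(a), with probability tending to one in model 0, the output meets the goal for all the supports simultaneously.

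For Theorem 1(b), take the example of Section 3.2 and let $F_1$ be a triangle. For $e\in F_1$, the set $\hat S_e$ would equal both $\{1,3\}$ and $\{2,3\}$, which is impossible.

For Theorem 2(b), take the example of Section 3.3 and a clique with more than $s$ edges. For $e\in F_1$, the set $\hat S_e$ has at most $Ks$ elements and meets each of $q+1$ disjoint sets in at least $\varepsilon s$ elements. Hence $K\ge(q+1)\varepsilon$. ∎

## Appendix C. Proof of Theorem 3

We may assume $s<m$. Put $\eta=4-\nu$, $\theta=1-\eta/16$ and $\Delta=\|\tilde M-M\|$.

**Perturbation of the subspace.** Let $G=\tilde MV$, where $V$ holds the leading $s$ right singular vectors of $\tilde M$, and let $\hat L$ be the column space of $G$. The smallest singular value of $G$ is at least $\sigma-\Delta$.

With $\Pi$ and $C$ as in A.2, the inequality $\Pi\Sigma_{SS}\Pi^\top\preceq\Sigma$ gives $1+\|C\|^2=\|\Pi\|^2\le\kappa$. Since $M_{S^c}=CM_S$, we obtain $\|G_{S^c}-CG_S\|\le\sqrt\kappa\,\Delta$. For every unit vector $u$, it follows that

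$$\sqrt\kappa\,\|G_Su\|\ge\|\Pi G_Su\|\ge\sigma-\Delta-\sqrt\kappa\,\Delta\ge\sigma/2 .$$

Thus $\hat C=G_{S^c}G_S^{-1}$ satisfies $\|\hat C-C\|\le2\kappa\Delta/\sigma\le\eta/16$ and $\|\hat C\|^2\le4\kappa$.

Rescaling (7) writes $C$ as a product of two factors whose rows have squared norm at most $\sqrt\nu/2\le1-\eta/8$. The singular value decomposition does the same for $\hat C-C$ with bound $\eta/16$. Concatenating the factors gives a factorization of $\hat C$ with squared row norms at most $\theta$.

**The program.** The unknowns are $Z=\operatorname{diag}(z)$, two $m\times m$ matrices $Y,H$, and two $m\times2m$ matrices $\Phi,\Psi$. The constraints are

$$Z^2=Z,\qquad\operatorname{tr}Z=s,\qquad Y=(I-Z)YZ,\qquad P(\hat L)(Z+Y)=Z+Y,$$

$$Y=\Phi\Psi^\top,\qquad(\Phi\Phi^\top)_{kk}=(\Psi\Psi^\top)_{kk}=\theta\ \ (1\le k\le m),\qquad Y^\top Y+H^\top H=4\kappa I .$$

They have a solution, marked by a star, in which $z_*$ is the indicator of $S$ and $Y_*$ is $\hat C$ padded with zeros. To make the squared row norms exactly $\theta$, add mutually orthogonal components to the $2m$ rows and express the resulting vectors in $\mathbb R^{2m}$.

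The semidefinite program asks for a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\ell$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}f^2\ge0$, and $\tilde{\mathbb E}(fg)=0$ for every constraint $g=0$, whenever the degrees permit. It has size $m^{O(\ell)}$, and evaluation at the starred solution is feasible. Let $d=\lceil4\kappa\log(32/\eta)\rceil$. We show that $\tilde{\mathbb E}z=z_*$ when $\ell$ is a sufficiently large absolute multiple of $d$.

**The certificate.** Write $\equiv$ for equality modulo the constraints. In this paragraph and the following ones, $X\succeq X'$ means that $X-X'\equiv BB^\top$ for a polynomial matrix $B$. All identities used have degree $O(d)$.

The diagonal matrices $T=Z(I-Z_*)$ and $U=Z_*(I-Z)$ are idempotent modulo the constraints, and $t:=\operatorname{tr}T\equiv\operatorname{tr}U$. The matrix $Z_*+Y_*$ fixes every vector of $\hat L$, so

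$$(Z_*+Y_*)(Z+Y)\equiv Z+Y.$$

Multiplying on both sides by $T$ gives $TY_*UYT\equiv T$. Define

$$X_1=TY_*U,\quad X_2=TY^\top U,\quad W=\tfrac12(X_1+X_2),\quad W'=\tfrac12(X_1-X_2),\quad\Xi=WW^\top .$$

Then $X_1X_2^\top\equiv T$, and so $\Xi-W'W'^\top\equiv T$. Also $X_iX_i^\top\preceq4\kappa T$ for $i=1,2$, by $U\preceq I$ and the norm bounds on $Y_*$ and $Y$. Since $\Xi+W'W'^\top=\frac12(X_1X_1^\top+X_2X_2^\top)$, we obtain

$$T\preceq\Xi\preceq4\kappa T,\qquad T\Xi\equiv\Xi T\equiv\Xi. \tag{10}$$

By the Markov–Lukács theorem, a polynomial $f$ that is nonnegative on $[1,4\kappa]$ has the form $(u-1)f_1(u)+(4\kappa-u)f_2(u)$, where $f_1,f_2$ are sums of squares of degree at most $\deg f$. Together with (10), this gives $Tf(\Xi)\succeq0$.

Define the polynomial $\pi$ by $u\pi(u)=1-(1-u/(4\kappa))^d$. On $[1,4\kappa]$ it satisfies $u\pi(u)\ge1-\eta/32$ and $u\pi(u)^2\le1$. For $O=\pi(\Xi)W$ we therefore have

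$$OO^\top\preceq T\preceq I,\qquad\operatorname{tr}(WO^\top)\succeq(1-\eta/32)\,t .$$

On the other hand, $W\equiv B_1B_2^\top$ with $B_1=T(\Phi_*,\Psi)/\sqrt2$ and $B_2=U(\Psi_*,\Phi)/\sqrt2$. These satisfy $\|B_1\|_F^2\equiv\|B_2\|_F^2\equiv\theta t$. Hence

$$2\operatorname{tr}(WO^\top)\preceq\|O^\top B_1\|_F^2+\|B_2\|_F^2\preceq2\theta t .$$

Since $\theta<1-\eta/32$, the last two displays imply $\tilde{\mathbb E}t\le0$. Finally,

$$t=\sum_{k\notin S}z_k\equiv\sum_{k\in S}(1-z_k),$$

and each summand equals its own square modulo the constraints. Every summand therefore has value zero under $\tilde{\mathbb E}$, which gives $\tilde{\mathbb E}z=z_*$. ∎

## References

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22. arXiv:1407.0896.

Barak, B. and Steurer, D. (2014). Sum-of-squares proofs and the quest toward optimal algorithms. *Proceedings of the International Congress of Mathematicians*.

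Cichonska, A. et al. (2016). metaCCA: summary statistics-based multivariate meta-analysis of genome-wide association studies using canonical correlation analysis. *Bioinformatics* 32.

Davies, M. E. and Eldar, Y. C. (2012). Rank awareness in joint sparse recovery. *IEEE Transactions on Information Theory* 58.

Elhamifar, E. and Vidal, R. (2013). Sparse subspace clustering: algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 35.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* 70.

Genovese, C. R., Jin, J. and Wasserman, L. (2009). Revisiting marginal regression. arXiv:0911.4080.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280.

Kazemitabar, S. J., Amini, A. A. and Talwalkar, A. (2019). On the support recovery of marginal regression. arXiv:1903.09488.

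Kolar, M. and Liu, H. (2012). Marginal regression for multitask learning. *Proceedings of AISTATS*.

Lu, T., Zhang, Y., Lyzinski, V., Bi, C., Kochunov, P., Hong, E. and Chen, S. (2023). Evaluating the effects of high-throughput structural neuroimaging predictors on whole-brain functional connectome outcomes via network-based vector-on-matrix regression. arXiv:2310.18533.

Matoušek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *International Mathematics Research Notices* 2020.

O'Brien, R. M. (2007). A caution regarding rules of thumb for variance inflation factors. *Quality & Quantity* 41.

Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Annals of Statistics* 39.
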